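# The Maximal Monotone Operators That Come from Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We determine which maximal monotone operators on a real Banach space are induced by a real-valued monotone function of an equilibrium problem on a closed convex set. For the maximal monotone functions of Blum and Oettli, this happens exactly when every enlargement of the operator is defined on the whole closed convex hull of its domain. For upper hemicontinuous functions, exactly one more condition is needed, and it is not redundant in $\mathbb R^3$. We also give a sufficient growth condition, which is optimal of its kind already in $\mathbb R^2$. Finally, we show that every maximal monotone inclusion becomes an equilibrium problem once a single real variable is added.

Keywords: equilibrium problem, maximal monotone operator, maximal monotone function, enlargement, resolvent

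2020 Mathematics Subject Classification: Primary 47H05; Secondary 47J20, 90C33

## 1. Introduction

Let $E$ be a real Banach space, $K$ a nonempty closed convex subset of $E$, and $f\colon K\times K\to\mathbb R$ a function that vanishes on the diagonal. A point $\bar x\in K$ solves the equilibrium problem for $f$ if

$$f(\bar x,y)\ge 0\quad\text{for all } y\in K.$$

Following Blum and Oettli [4], one usually assumes that $f$ is monotone, that $f(x,\cdot)$ is convex and lower semicontinuous, and that $f$ is either maximal monotone or upper hemicontinuous in its first variable; see [9]. Aoyama, Kimura and Takahashi [1] associated with such a function an operator $A_f$. They proved that $A_f$ is maximal monotone if $E$ is reflexive, and that it has the same resolvents as $f$ if the norm is also smooth and strictly convex. Further conditions for the maximality of $A_f$ were obtained in [5], [12] and [13].

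Less is known about the converse. A maximal monotone operator $A$ on a reflexive space is of the form $A_f$ if its domain is closed and convex [1], and sets $K$ contained in the interior of the domain were treated in [6] and [9]. For general $A$, there are representations by functions on the domain of $A$, which need be neither closed nor convex [12], and by saddle functions that take infinite values [14]; see also [3]. These representations do not provide a real-valued function on a closed convex set, as the hypotheses above require. To our knowledge, the operators that admit such a function have not been identified.

In this paper we identify them among the maximal monotone operators on an arbitrary real Banach space, for both systems of hypotheses. The answer is expressed through the enlargements $A^\varepsilon$ of Burachik, Iusem and Svaiter [7].

Section 2 collects the definitions and the known results that we use.

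In §3, we prove that $A$ is induced by a maximal monotone function if and only if $A^\varepsilon x\ne\emptyset$ for every $\varepsilon>0$ and every $x$ in the closed convex hull of the domain of $A$. In a reflexive space this means that each $A^\varepsilon$ has a closed domain. Thus the closedness assumption of [1] becomes necessary and sufficient when it is imposed on the enlargements instead of on $A$.

In §4, we prove that $A$ is induced by an upper hemicontinuous function if and only if, in addition, a certain slope of $A$ is right continuous along segments. An example in $\mathbb R^3$ shows that the two systems of hypotheses produce different classes of operators.

In §5, we measure the growth of $A$ by a nonincreasing function $m_A$ and prove that $\int_0^1\sqrt{m_A(s)/s}\,ds<\infty$ implies both conditions. Every positive nonincreasing bound for which this integral diverges admits a counterexample in $\mathbb R^2$.

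In §6, we show that these obstructions disappear in $E\times\mathbb R$. Every maximal monotone operator on $E$ is a section of an operator induced by an upper hemicontinuous function on a half-space of $E\times\mathbb R$.

## 2. Preliminaries

We write $E^*$ for the dual of a real Banach space $E$ and $\langle x,x^*\rangle$ for the duality pairing. An operator $A\subset E\times E^*$ is identified with its graph, and $D(A)$ is its domain. The closed convex hull of $D(A)$ is denoted by $C_A$. If $E$ is reflexive and $A$ is maximal monotone, then $C_A=\overline{D(A)}$; see [16].

Let $K\subset E$ be nonempty, closed and convex. We consider the following conditions on $f\colon K\times K\to\mathbb R$:

- (F1) $f(x,x)=0$ for all $x\in K$;
- (F2) $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
- (F3) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in K$;
- (F4) if $x\in K$, $x^*\in E^*$ and $f(z,x)\le\langle z-x,x^*\rangle$ for all $z\in K$, then $f(x,y)+\langle y-x,x^*\rangle\ge0$ for all $y\in K$;
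- (H) $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$ for all $x,y,z\in K$.

Condition (F4) is maximal monotonicity in the sense of [4], and (H) is upper hemicontinuity. Putting $f(x,y)=\infty$ for $y\notin K$, we recover the setting of [1].

Conditions (F1), (F3) and (H) imply (F4); see [4]. Indeed, under the hypothesis of (F4), the point $z_t=(1-t)x+ty$ satisfies

$$0\le(1-t)f(z_t,x)+tf(z_t,y)\le t\bigl((1-t)\langle y-x,x^*\rangle+f(z_t,y)\bigr),$$

and it remains to divide by $t$ and let $t\downarrow0$.

The operator induced by $f$ is given by

$$A_fx=\{x^*\in E^*: f(x,y)\ge\langle y-x,x^*\rangle\text{ for all }y\in K\}\tag{1}$$

for $x\in K$, and $A_fx=\emptyset$ otherwise. Its zeros are the solutions of the equilibrium problem, and it is monotone under (F2).

Suppose that $E$ is smooth, strictly convex and reflexive, with duality mapping $J$. If $A$ is maximal monotone, then $J+rA$ is surjective for every $r>0$ [15], and the resolvent of $A$ is $(J+rA)^{-1}J$. The resolvent of $f$ sends $w\in E$ to the point $x\in K$ such that $f(x,y)+r^{-1}\langle y-x,Jx-Jw\rangle\ge0$ for all $y\in K$.

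**Theorem 2.1** ([1, Theorem 3.5 and Corollary 3.7]). *Let $E$ be reflexive and let $f$ satisfy (F1)–(F4). Then $A_f$ is maximal monotone. If $E$ is also smooth and strictly convex, then the resolvents of $f$ are well defined and equal those of $A_f$.*

Let $\varphi$ be a proper lower semicontinuous convex function on $E$, let $\varphi(x)<\infty$, and let $\varepsilon>0$. The set

$$\partial_\varepsilon\varphi(x)=\{x^*:\varphi(y)\ge\varphi(x)+\langle y-x,x^*\rangle-\varepsilon\text{ for all }y\in E\}$$

is nonempty, and for every $e\in E$,

$$\sup_{x^*\in\partial_\varepsilon\varphi(x)}\langle e,x^*\rangle=\inf_{s>0}\frac{\varphi(x+se)-\varphi(x)+\varepsilon}{s};\tag{2}$$

see [17, §2.4].

For a maximal monotone operator $A$, put

$$d(x,x^*)=\sup_{(y,y^*)\in A}\langle y-x,x^*-y^*\rangle,\qquad A^\varepsilon x=\{x^*\in E^*:d(x,x^*)\le\varepsilon\}.$$

By maximality, $d\ge0$, and $d$ vanishes exactly on $A$. The function $d(x,x^*)+\langle x,x^*\rangle$ is the Fitzpatrick function [11], and $A^\varepsilon$ is the $\varepsilon$-enlargement of $A$ [7]. The next lemma is known; see [8].

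**Lemma 2.2.** *Let $A$ be maximal monotone, and suppose that $d(x,x^*)$ and $d(y,y^*)$ are finite. Then, for $0<s<1$,*

$$d\bigl((1-s)x+sy,(1-s)x^*+sy^*\bigr)\le(1-s)d(x,x^*)+s\,d(y,y^*)+s(1-s)\langle x-y,x^*-y^*\rangle.\tag{3}$$

*In particular,*

$$\langle y-x,x^*-y^*\rangle\le2d(x,x^*)+2d(y,y^*).\tag{4}$$

*Proof.* The Fitzpatrick function is a supremum of affine functions, so it is convex. Subtracting the pairing from the convexity inequality gives (3). Taking $s=1/2$ and using $d\ge0$, we get (4). □

## 3. Enlargements and maximal monotone functions

We begin with the following condition on a maximal monotone operator $A$:

- (E1) $A^\varepsilon x\neq\emptyset$ for all $x\in C_A$ and $\varepsilon>0$.

**Lemma 3.1.** *Let $A$ be maximal monotone and suppose that $A=A_f$, where $f$ satisfies (F1)–(F3) on a closed convex set $K$. For $x\in K$, let $\varphi_x$ be equal to $f(x,\cdot)$ on $K$ and to $\infty$ elsewhere. Then $C_A\subset K$, and*

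$$\emptyset\ne\partial_\varepsilon\varphi_x(x)\subset A^\varepsilon x\quad\text{for all }x\in K\text{ and }\varepsilon>0.$$

*Proof.* Since $D(A)\subset K$, we have $C_A\subset K$. The function $\varphi_x$ is proper, convex and lower semicontinuous, and $\varphi_x(x)=0$. Hence $\partial_\varepsilon\varphi_x(x)$ is nonempty. If $x^*$ belongs to it and $(y,y^*)\in A$, then

$$\langle y-x,x^*\rangle-\varepsilon\le f(x,y)\le-f(y,x)\le\langle y-x,y^*\rangle.$$

Thus $d(x,x^*)\le\varepsilon$. □

For the converse we use a rescaled partial conjugate of the Fitzpatrick function. The unscaled partial conjugate belongs to the saddle functions studied in [3] and is in general not monotone.

**Lemma 3.2.** *Let $A$ be a maximal monotone operator satisfying (E1), and let $c\colon C_A\to[2,\infty)$ be any function. For $x,y\in C_A$, define*

$$f_c(x,y)=\sup_{x^*\in E^*}\bigl(\langle y-x,x^*\rangle-c(x)\,d(x,x^*)\bigr).\tag{5}$$

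*Then $f_c$ is real-valued, satisfies (F1)–(F4) on $C_A$, and induces $A$.*

*Proof.* By (E1), $\inf_{x^*}d(x,x^*)=0$ for each $x\in C_A$. Hence $f_c>-\infty$ and (F1) holds. From (4) and $c\ge2$, we obtain

$$\bigl(\langle y-x,x^*\rangle-c(x)d(x,x^*)\bigr)+\bigl(\langle x-y,y^*\rangle-c(y)d(y,y^*)\bigr)\le0$$

for all $x^*$ and $y^*$. This gives (F2) and shows that $f_c$ is finite. Condition (F3) holds because $f_c(x,\cdot)$ is a supremum of continuous affine functions.

Since $d$ vanishes on $A$, we have $A\subset A_{f_c}$. The operator $A_{f_c}$ is monotone, so $A_{f_c}=A$.

Finally, suppose that $x\in C_A$ and $f_c(z,x)\le\langle z-x,x^*\rangle$ for all $z\in C_A$. For $(z,z^*)\in A$ we get $\langle x-z,z^*\rangle\le\langle z-x,x^*\rangle$, that is, $\langle z-x,z^*+x^*\rangle\ge0$. By maximality, $-x^*\in Ax=A_{f_c}x$. This is (F4). □

The two lemmas give our first characterization.

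**Theorem 3.3.** *Let $E$ be a real Banach space and $A\subset E\times E^*$ a maximal monotone operator. Then $A=A_f$ for a function $f$ satisfying (F1)–(F4) on some closed convex set if and only if $A$ satisfies (E1). In that case one can take the function (5) with $c=2$.*

In the setting of [1], the theorem can be stated in terms of resolvents.

**Corollary 3.4.** *Let $E$ be smooth, strictly convex and reflexive, and let $A$ be maximal monotone. The following are equivalent:*

1. *for some $r>0$, the resolvent of $A$ is the resolvent of a function $f$ satisfying (F1)–(F4) on a closed convex set $K$;*
2. *there is one such function that has the same resolvent as $A$ for every $r>0$;*
3. *$D(A^\varepsilon)$ is closed for every $\varepsilon>0$.*

*In this case, necessarily $K=\overline{D(A)}$.*

*Proof.* Since $J$ is surjective, a single resolvent determines the operator. By Theorem 2.1, each of (1) and (2) therefore says that $A=A_f$.

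Let $x^*\in A^\varepsilon x$ and $\lambda>0$. The surjectivity theorem, applied to $A(\cdot+x)$, gives $z_\lambda$ with $\lambda^{-1}J(x-z_\lambda)\in Az_\lambda$. Then

$$\lambda^{-1}\|x-z_\lambda\|^2\le\varepsilon+\|x^*\|\,\|x-z_\lambda\|,$$

so $z_\lambda\to x$ as $\lambda\downarrow0$. Thus $D(A)\subset D(A^\varepsilon)\subset\overline{D(A)}=C_A$, and (3) is equivalent to (E1). Theorem 3.3 gives the equivalence of the three statements. By Lemma 3.1, $C_A\subset K\subset D(A^\varepsilon)\subset C_A$. □

The equivalence of (3) with (E1) does not depend on the norm. By renorming, it holds in every reflexive space.

**Remark 3.5.** Let $A\colon E\to E^*$ be bounded, linear and monotone. For constant $c$, a direct computation gives

$$f_c(x,y)=\langle y-x,Ax\rangle+c^{-1}\langle y-x,A(y-x)\rangle.$$

So the constant 2 in Lemma 3.2 cannot be lowered. If $A$ is symmetric, then $f_2(x,y)=\frac12\langle y,Ay\rangle-\frac12\langle x,Ax\rangle$.

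**Remark 3.6.** On $\mathbb R$, the operator $Ax=-1/x$, $x>0$, satisfies $d(0,x^*)\ge1$ for all $x^*$. Hence it is not induced by any function satisfying (F1)–(F4) on a closed interval.

Now let $Ax=-1/(x\log(e/x))$ for $0<x<1$ and $A1=[-1,\infty)$. Then $d(0,x^*)\to0$ as $x^*\to-\infty$, so (E1) holds. Here $A$ is the subdifferential of a function $\varphi$ with $\varphi(0)=\infty$, and the usual choice $f(x,y)=\varphi(y)-\varphi(x)$ is not available on $[0,1]$.

## 4. Upper hemicontinuous functions

In this section, (F4) is replaced by the stronger condition (H). Let $A$ be a maximal monotone operator satisfying (E1). For $x\in C_A$ and $e\in E$, define the slope

$$\sigma(x;e)=\inf_{\varepsilon>0}\ \sup_{x^*\in A^\varepsilon x}\langle e,x^*\rangle\in[-\infty,\infty].$$

Let $x,y\in C_A$, $e=y-x$ and $p_t=x+te$. It follows from (4) that

$$\sigma(p_\theta;e)\le\langle e,x^*\rangle+\frac{2\varepsilon}{t-\theta}\qquad(0\le\theta<t\le1,\ x^*\in A^\varepsilon p_t).\tag{6}$$

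Hence $\theta\mapsto\sigma(p_\theta;e)$ is nondecreasing, and it is less than $\infty$ for $\theta<1$. Our second condition is its right continuity at $0$:

- (E2) $\inf_{0<\theta<1}\sigma(x+\theta(y-x);y-x)\le\sigma(x;y-x)$ for all $x,y\in C_A$.

To obtain (H), we let the weight $c$ in (5) vary. The construction uses the decomposition of a convex set into parts, as in Bauer and Bear [2].

**Lemma 4.1.** *Let $C\subset E$ be nonempty, closed and convex. There is a function $c\colon C\to[3,\infty)$ such that, for all $x,z\in C$ and $x_t=x+t(z-x)$, one of the following holds:*

- *(i) $c(x_t)\to\infty$ as $t\downarrow0$;*
- *(ii) $x_{-r}\in C$ for some $r>0$, and $\liminf_{t\downarrow0}c(x_t)\ge c(x)$.*

*Proof.* For $a,x\in C$, put

$$\alpha(a,x)=\sup\{\beta\in[0,1]:x\in\beta a+(1-\beta)C\}.$$

By convexity, the admissible numbers $\beta$ form an interval containing $0$, and

$$\alpha(a,x)\ge\alpha(a,w)\,\alpha(w,x)\qquad(a,w,x\in C).\tag{7}$$

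Thus the relation $\alpha(a,x)\alpha(x,a)>0$ is an equivalence relation. Choose a representative in each class, denote the representative of $x$ by $b(x)$, and put

$$c(x)=3/\alpha(b(x),x).$$

Let $x,z\in C$. The points $x_t$ with $0<t<1$ are equivalent to each other; let $b$ be their representative. Suppose that (i) fails. Then there are $\beta\in(0,1)$ and $t_n\downarrow0$ such that $(x_{t_n}-\beta b)/(1-\beta)\in C$. Since $C$ is closed, $\alpha(b,x)\ge\beta$. By (7), $\alpha(x_{1/2},x)>0$, so $x_{-r}\in C$ for some $r>0$.

For $0<t<1$ we now have $\alpha(x_t,x)\ge r/(t+r)$ and $\alpha(x,x_t)\ge1-t$. Therefore $b(x)=b$, and (7) gives $c(x_t)\ge c(x)\,r/(t+r)$. This proves (ii). □

**Theorem 4.2.** *Let $E$ be a real Banach space and $A\subset E\times E^*$ a maximal monotone operator. Then $A=A_f$ for a function $f$ satisfying (F1)–(F3) and (H) on some closed convex set if and only if $A$ satisfies (E1) and (E2). In that case $f$ can be chosen on $C_A\times C_A$.*

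*Proof.* Suppose first that such an $f$ exists. Lemma 3.1 gives (E1). Let $x,y\in C_A$, $e=y-x$, $p_t=x+te$, and

$$\kappa=\inf_{0<\theta<1}\sigma(p_\theta;e).$$

We may assume that $\kappa>-\infty$. Let $0<t<s\le1$ and $x^*\in\partial_\varepsilon\varphi_{p_t}(p_t)$, with the notation of Lemma 3.1. By that lemma and (6) with $\theta=t/2$,

$$f(p_t,p_s)\ge(s-t)\langle e,x^*\rangle-\varepsilon\ge(s-t)(\kappa-4\varepsilon/t)-\varepsilon.$$

Letting $\varepsilon\downarrow0$ and then $t\downarrow0$, we obtain from (H) that $\varphi_x(x+se)\ge s\kappa$ for $0<s\le1$. By convexity, this holds for all $s>0$. Lemma 3.1 and (2) now give $\sup_{x^*\in A^\varepsilon x}\langle e,x^*\rangle\ge\kappa$ for every $\varepsilon>0$. Thus (E2) holds.

Conversely, suppose (E1) and (E2). Let $c$ be given by Lemma 4.1 for $C_A$, and let $f=f_c$. By Lemma 3.2, only (H) remains to be proved.

Fix $x,y,z\in C_A$ and put $L=\limsup_{t\downarrow0}f(x+t(z-x),y)$. We may assume that $L>-\infty$. Choose $t_n\downarrow0$ in $(0,1/2)$ and $x_n^*\in E^*$ such that, with $x_n=x+t_n(z-x)$ and $d_n=d(x_n,x_n^*)<\infty$,

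$$V_n=\langle y-x_n,x_n^*\rangle-c(x_n)d_n\to L.$$

Fix $y^*\in A^1y$ and $z^*\in A^1z$, where $A^1$ is the enlargement with $\varepsilon=1$. By (4),

$$V_n+c(x_n)d_n=\langle y-x_n,x_n^*\rangle\le\langle y-x_n,y^*\rangle+2d_n+2.$$

Hence $\{(c(x_n)-2)d_n\}$ is bounded. Since $c\ge3$, the sequences $\{d_n\}$ and $\{\langle y-x_n,x_n^*\rangle\}$ are bounded as well. Applying (4) to $(z,z^*)$ and using $z-x_n=(1-t_n)(z-x)$, we also find $M\ge0$ such that

$$\langle z-x,x_n^*\rangle\le M\quad\text{for all }n.\tag{8}$$

Suppose that (i) of Lemma 4.1 holds. Then $d_n\to0$. Let $e=y-x$, $0<\theta<1$, $p=x+\theta e$ and $p^*\in A^\varepsilon p$. We have

$$\theta(y-x_n)=(p-x_n)+(1-\theta)t_n(z-x).$$

Therefore (4) and (8) give

$$\theta V_n\le\theta\langle y-x_n,x_n^*\rangle\le\langle p-x_n,p^*\rangle+2d_n+2\varepsilon+t_nM.$$

It follows that $L\le\langle e,p^*\rangle+2\varepsilon/\theta$. Letting $\varepsilon\downarrow0$, we get $L\le\sigma(p;e)$. Since $\theta$ is arbitrary, (E2) yields $L\le\sigma(x;e)$. On the other hand, (5) shows that $f(x,y)\ge\sigma(x;e)-c(x)\varepsilon$ for every $\varepsilon>0$. Thus $L\le f(x,y)$.

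Suppose that (ii) holds. Put $v=x-r(z-x)$ and fix $v^*\in A^1v$. Since $v-x_n=-(r+t_n)(z-x)$, inequality (4) shows that $\{\langle z-x,x_n^*\rangle\}$ is bounded below. By (8), it is bounded. Let

$$s_n=\frac{t_n}{t_n+r},\qquad u_n^*=(1-s_n)x_n^*+s_nv^*.$$

Then $x=(1-s_n)x_n+s_nv$ and $s_n\to0$. By (3) and the bounds above,

$$d(x,u_n^*)\le d_n+o(1),\qquad\langle y-x,u_n^*\rangle=\langle y-x_n,x_n^*\rangle+o(1).$$

Consequently,

$$f(x,y)\ge\langle y-x,u_n^*\rangle-c(x)d(x,u_n^*)\ge V_n+(c(x_n)-c(x))d_n+o(1).$$

Since $\liminf_n c(x_n)\ge c(x)$ and $\{d_n\}$ is nonnegative and bounded, we again have $f(x,y)\ge L$. □

By Theorem 2.1, in a smooth, strictly convex and reflexive space, (E1) and (E2) hold exactly when the resolvents of $A$ are those of a function satisfying (F1)–(F3) and (H).

Next, we show that (E2) does not follow from (E1). We need a simple extension lemma.

**Lemma 4.3.** *If $f$ satisfies (F1)–(F3) on $K$, then there is $\bar f\ge f$ satisfying (F1)–(F4) on $K$.*

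*Proof.* Consider the functions $h\ge f$ that satisfy (F1)–(F3). They all obey $h(x,y)\le-f(y,x)$, and the supremum of a chain of them is again one of them. Let $\bar f$ be a maximal element. If $(x,x^*)$ satisfies the hypothesis of (F4) for $\bar f$, replace $\bar f(x,y)$ by $\max\{\bar f(x,y),-\langle y-x,x^*\rangle\}$ for this $x$ and all $y$. The new function satisfies (F1)–(F3), so it equals $\bar f$. This gives (F4). □

**Theorem 4.4.** *There is a maximal monotone operator on $\mathbb R^3$ with bounded domain that satisfies (E1) but not (E2).*

*Proof.* Let

$$C=\{z\in\mathbb R^3:0\le z_3\le z_1\le1,\ z_2^2\le z_1z_3\},\qquad e=(1,0,0),\qquad S=\{te:0<t\le1\}.$$

The set $C$ is compact and convex. Put $t_m=2^{-m}$, and define $a_m>0$ by $a_1=1/2$ and $a_m^2=t_ma_{m-1}^2/8$. Consider the affine functions

$$g_m(z)=z_1-t_m-\frac{t_mz_3}{2a_m^2},\qquad \ell_m(z)=z_1-\frac{16}{a_m^2}\bigl(z_3-2a_mz_2+a_m^2z_1\bigr).$$

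When $z_1=1$, the last bracket equals $(z_3-z_2^2)+(z_2-a_m)^2$. By homogeneity, $\ell_m(z)\le z_1$ on $C$, and every point of $Q_m=\{z\in C:\ell_m(z)\ge0\}$ satisfies

$$a_m^2z_1/2\le z_3\le2a_m^2z_1.$$

Hence distinct sets $Q_m$ meet only at $0$, and for $z\in Q_m$,

$$g_m(z)\ge z_1/2-t_m,\qquad g_j(z)\le g_m(z)\ \ (j<m),\qquad g_j(z)\le-z_1\ \ (j>m).\tag{9}$$

Let $\varphi=\max\{0,\sup_jg_j\}$ on $C$. Then $\varphi(te)=t$, and $\varphi=\max\{0,g_m\}$ on $Q_m$. If $z_3>0$, then $g_j(z)\to-\infty$, so the supremum is attained.

We define $T\colon C\setminus S\to\mathbb R^3$ as follows. On $R_m=\{z\in C:g_m(z)>0,\ \ell_m(z)>0\}$, let $T$ be the affine mapping

$$T_mz=\nabla g_m+\frac{g_m(z)\nabla\ell_m-\ell_m(z)\nabla g_m}{2t_m},$$

whose linear part is skew-symmetric. At the remaining points, let $Tz=0$ if $\varphi(z)=0$. If $\varphi(z)>0$, let $Tz=\nabla g_j$ for an index $j$ with $g_j(z)=\varphi(z)$, taking $j=m$ when $z\in Q_m$. At all these remaining points, $Tz$ is a subgradient of $\varphi$ on $C$.

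We claim that $T$ is monotone. The required inequality is clear for two points of the same $R_m$, and for two points outside $\bigcup_mR_m$. Let $z\in R_m$ and $w\in C\setminus(S\cup R_m)$. Let $z'$ be the first point outside $R_m$ on the segment from $z$ to $w$. Then $z'\in Q_m\setminus\{0\}$, so $z'$ lies neither in $S$ nor in any $R_j$.

If $g_m(z')=0$, then $Tz'=0$, and $\ell_m(z')\le z_1'\le2t_m$ by (9). Thus

$$\langle z-z',Tz-Tz'\rangle=\langle z-z',T_mz'\rangle=\Bigl(1-\frac{\ell_m(z')}{2t_m}\Bigr)g_m(z)\ge0.$$

Otherwise $g_m(z')>0$, $\ell_m(z')=0$ and $Tz'=\nabla g_m$. Then

$$\langle z-z',Tz-Tz'\rangle=\frac{g_m(z')\ell_m(z)}{2t_m}\ge0.$$

In both cases $\langle z-w,Tz\rangle\ge\langle z-w,Tz'\rangle$. If $w$ belongs to some $R_j$, we make the same replacement on the segment from $w$ to $z'$. The claim then follows from the monotonicity of subgradients.

Now define $f\colon C\times C\to\mathbb R$ by

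$$f(z,w)=\langle w-z,Tz\rangle\quad(z\notin S),\qquad f(te,w)=\sup\{g_j(w)-t:t_j\le t\}\quad(0<t\le1).$$

Since $f(te,se)=s-t$, conditions (F1) and (F3) hold, and so does (F2) for two points of $S$. To complete the verification of (F2), we must show that

$$\langle te-z,Tz\rangle\le t-g_j(z)\qquad(z\in C\setminus S,\ t_j\le t\le1).\tag{10}$$

If $z$ lies in no $R_m$, the left side is at most $\varphi(te)-\varphi(z)$, and (10) follows. If $z\in R_m$, then for $0\le t\le 1$,

$$\langle te-z,Tz\rangle=t-t_m-g_m(z)-\frac{15t\,g_m(z)+(t-t_m)\ell_m(z)}{2t_m}.\tag{11}$$

For $t\ge t_m$, this is at most $t-g_m(z)=t-\varphi(z)$. For $t<t_m$, it is at most $\ell_m(z)/2\le z_1$; in this case $j>m$, so $z_1\le-g_j(z)$ by (9). Hence (10) holds.

Let $\bar f$ be given by Lemma 4.3 and put $A=A_{\bar f}$. By Theorem 2.1 and Corollary 3.4, $A$ is maximal monotone, satisfies (E1), and has $C_A=C$. It contains the graph of $T$.

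The points $w_m=(1,a_m,a_m^2)$ belong to $R_m$ and converge to $e$. Formula (11) with $t=0$ gives $\langle w_m,Tw_m\rangle=(1-t_m)/2$. Thus every $x^*\in A^\varepsilon0$ satisfies $\langle w_m,x^*\rangle\le1/2+\varepsilon$ for all $m$, and so

$$\sigma(0;e)\le1/2.$$

On the other hand, if $t_j\le t\le1$, then $\bar f(te,w)\ge\langle w-te,\nabla g_j\rangle-t_j$ for all $w\in C$. By Lemma 3.1, $\nabla g_j\in A^{t_j}(te)$. Since $\langle e,\nabla g_j\rangle=1$ and $t_j\to0$, we get $\sigma(te;e)\ge1$ for $0<t\le1$. Therefore (E2) fails. □

## 5. An optimal growth condition

We now give a test for (E1) and (E2) that involves only the size of $A$. For $s>0$, put

$$m_A(s)=\sup_{x\in C_A}\ \inf\{\|z^*\|:(z,z^*)\in A,\ \|z-x\|\le s\},$$

where $\inf\emptyset=\infty$. This is a nonincreasing function of $s$.

**Lemma 5.1.** *Let $A$ be maximal monotone. Suppose that for every $\varepsilon>0$ there is a mapping $T\colon C_A\to E^*$ with bounded range such that $Tx\in A^\varepsilon x$ for all $x\in C_A$. Then $A$ satisfies (E1) and (E2).*

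*Proof.* Only (E2) needs proof. Let $x,y\in C_A$ and $e=y-x$. Fix $\varepsilon>0$, a corresponding mapping $T$, and a bound $M$ for its norm. Let $0<\theta\le1/2$, $p=x+\theta e$ and $p^*\in A^\varepsilon p$. Applying (4) to $(p,p^*)$ and $(y,Ty)$, we get

$$\langle e,p^*\rangle\le M\|e\|+8\varepsilon.$$

For $(w,w^*)\in A$, put $q=(x+w)/2\in C_A$. Using (4) again, we have

$$\begin{aligned}
\langle w-x,p^*-w^*\rangle&=2\langle q-p,p^*-Tq\rangle+2\theta\langle e,p^*-Tq\rangle+2\langle w-q,Tq-w^*\rangle\\
&\le8\varepsilon+2\theta(2M\|e\|+8\varepsilon)+2\varepsilon.
\end{aligned}$$

Hence $A^\varepsilon p\subset A^{11\varepsilon}x$ when $\theta$ is small. It follows that

$$\sup_{x^*\in A^{11\varepsilon}x}\langle e,x^*\rangle\ge\inf_{0<\theta<1}\sigma(x+\theta e;e).$$

Letting $\varepsilon\downarrow0$, we obtain (E2). □

**Theorem 5.2.** *Let $E$ be a real Banach space and $A\subset E\times E^*$ a maximal monotone operator such that*

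$$\int_0^1\sqrt{\frac{m_A(s)}{s}}\,ds<\infty.\tag{12}$$

*Then $A=A_f$ for a function $f$ satisfying (F1)–(F4) and (H) on $C_A$.*

*Proof.* For $k\ge1$, put

$$M_k=m_A(2^{-k})+2^{k/2},\qquad\gamma_k=\sqrt{3\cdot2^{-k}M_{k+1}}.$$

Since $m_A$ is nonincreasing, (12) shows that the numbers $M_k$ are finite and that $\sum_k\gamma_k<\infty$. Also, $M_k$ increases to $\infty$.

For each $p\in C_A$, choose $T_kp\in E^*$ of norm at most $M_k$ that belongs to $Az$ for some $z$ with $\|z-p\|\le2^{-k}$. The monotonicity of $A$ gives

$$\langle q-p,T_kp-T_{k+1}q\rangle\le(2^{-k}+2^{-k-1})(M_k+M_{k+1})\le\gamma_k^2\tag{13}$$

for all $p,q\in C_A$. The same bound holds if $T_{k+1}q$ is replaced by any element of $Aq$ of norm at most $M_{k+1}$.

Fix $k$, $x\in C_A$ and $(y,y^*)\in A$. Choose $N\ge k$ with $M_{N+1}\ge\|y^*\|$, and let $\Gamma=\gamma_k+\dots+\gamma_N$. Divide the segment from $x$ to $y$ by the points

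$$p_k=x,\qquad p_{j+1}=p_j+\frac{\gamma_j}{\Gamma}(y-x)\quad(k\le j\le N),$$

so that $p_{N+1}=y$. Put $u_j^*=T_jp_j$ for $k\le j\le N$, and $u_{N+1}^*=y^*$. By (13),

$$\langle y-x,u_j^*-u_{j+1}^*\rangle\le\gamma_j\Gamma.$$

Summing over $j$, we obtain

$$\langle y-x,T_kx-y^*\rangle\le\Gamma^2\le\varepsilon_k,\qquad\text{where }\varepsilon_k=\Bigl(\sum_{j\ge k}\gamma_j\Bigr)^2.$$

Thus $T_kx\in A^{\varepsilon_k}x$ for all $x\in C_A$. Since $\varepsilon_k\to0$ and each $T_k$ has bounded range, Lemma 5.1 and Theorem 4.2 apply. □

Condition (12) is not necessary for an individual operator; for the identity on $\mathbb R$, $m_A$ is infinite. The next theorem shows, however, that no weaker bound on $m_A$ is sufficient, even for (E1) alone.

**Theorem 5.3.** *Let $\mu\colon(0,1]\to(0,\infty)$ be nonincreasing, with $\int_0^1\sqrt{\mu(s)/s}\,ds=\infty$. Then there is a maximal monotone operator $A$ on the Euclidean plane such that $C_A=[-1,1]\times[0,1]$, $m_A\le\mu$ on $(0,1]$, and (E1) fails.*

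*Proof.* Put $\mu_{-1}=0$ and $\mu_k=\mu(2^{-k})$ for $k\ge0$. The hypothesis gives $\sum_k\sqrt{2^{-k}\mu_k}=\infty$. Since $\sqrt{\mu_k}\le\sum_{j=0}^k\sqrt{\mu_j-\mu_{j-1}}$, changing the order of summation yields

$$\sum_{k\ge0}\sqrt{2^{-k}(\mu_k-\mu_{k-1})}=\infty.\tag{14}$$

Define $a\colon(0,\infty)\to[0,\infty)$ by $a=0$ on $[1,\infty)$, by $a(2^{-k})=\mu_{k-1}$ for $k\ge0$, and by affine interpolation. Then $a$ is nonincreasing, $a\le\mu$ on $(0,1]$, and $a(t)\to\infty$ as $t\downarrow0$. Put

$$\beta(t)=\sin\Bigl(\int_t^\infty\sqrt{|a'(\tau)|}\,d\tau\Bigr).$$

By (14), the integral tends to $\infty$ as $t\downarrow0$. Hence $\beta$ takes both values $\pm1$ arbitrarily near $0$. The Cauchy–Schwarz inequality gives

$$|\beta(t)-\beta(t')|^2\le|t-t'|\,|a(t)-a(t')|.$$

Consider the continuous mapping

$$T(s,t)=(s+\beta(t),-a(t))\qquad(s\in\mathbb R,\ t>0).$$

Writing $\Delta$ for the difference between two points, we see that $T$ is monotone:

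$$(\Delta s)^2+\Delta s\,\Delta\beta+|\Delta t|\,|\Delta a|\ge(\Delta s)^2+\Delta s\,\Delta\beta+(\Delta\beta)^2\ge0.$$

Let $s_0,p,q\in\mathbb R$. Choose $t_n\downarrow0$ such that $\beta(t_n)$ is constant and $|s_0+\beta(t_n)-p|\ge1$. For one of the two values $s=s_0\pm1/2$, we have

$$\limsup_{n\to\infty}\bigl\langle(s,t_n)-(s_0,0),\,T(s,t_n)-(p,q)\bigr\rangle\le-\tfrac14.\tag{15}$$

So no monotone extension of $T$ is defined at $(s_0,0)$. None is defined at $(s_0,t_0)$ with $t_0<0$ either, because $(t-t_0)(-a(t)-q)\to-\infty$ as $t\downarrow0$. On the open upper half-plane, continuity excludes any additional value. Thus $T$ is maximal monotone.

Let $N$ be the normal cone operator of $[-1,1]^2$, and put

$$\kappa=(1+2/\mu(1))^{-1},\qquad A=\kappa(T+N).$$

Since $D(T)$ meets the interior of $[-1,1]^2$, Rockafellar's sum theorem [15] shows that $A$ is maximal monotone. Its domain is $[-1,1]\times(0,1]$. For $(s,t)\in C_A$ and $0<r\le1$, the point $z=(s,\max\{t,r\})$ lies within distance $r$ of $(s,t)$, and

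$$\|\kappa Tz\|\le\kappa(2+a(r))\le\mu(r).$$

Hence $m_A\le\mu$. Finally, (15) with $s_0=0$ gives $d(0,x^*)\ge\kappa/4$ for every $x^*$. Thus (E1) fails. □

**Remark 5.4.** For the subdifferential $A=\partial\varphi$ of a proper lower semicontinuous convex function, the weaker condition $\int_0^1m_A(s)\,ds<\infty$ suffices. Indeed, for $x\in C_A$ choose $(z_k,z_k^*)\in A$ with $\|z_k-x\|\le2^{-k}$ and $\|z_k^*\|\le m_A(2^{-k})+1$. Summing the inequalities

$$\varphi(z_{k+1})-\varphi(z_k)\le\|z_{k+1}^*\|\,\|z_{k+1}-z_k\|$$

and using lower semicontinuity, we get $\varphi(x)<\infty$. Then $f(x,y)=\varphi(y)-\varphi(x)$ induces $A$.

Thus the bound $m_A(s)=O\bigl(s^{-1}(\log(1/s))^{-p}\bigr)$ as $s\downarrow0$ is sufficient for subdifferentials whenever $p>1$. For general maximal monotone operators, it is sufficient exactly when $p>2$.

## 6. Equilibrium problems with one additional variable

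By Theorem 5.3, an operator may fail to come from an equilibrium problem on its own space even when it grows slowly. We conclude by showing that one more real variable is always enough. That variable bounds the norm of $x^*$, like the parameter of an exact penalty. The extension argument in the proof is of the kind introduced by Debrunner and Flor [10].

**Theorem 6.1.** *Let $E$ be a real Banach space and $A\subset E\times E^*$ a maximal monotone operator. Then there are $\rho>0$ and a function $f$ satisfying (F1)–(F4) and (H) on $K=E\times[\rho,\infty)$ such that*

$$Ax=\{x^*\in E^*:(x^*,0)\in A_f(x,t)\text{ for some }t\ge\rho\}\tag{16}$$

*for every $x\in E$.*

*Proof.* Fix $(z_0,z_0^*)\in A$ and put $\rho=\|z_0^*\|+1$. The set

$$G=\{((z,s),(z^*,0)):(z,z^*)\in A,\ \|z^*\|\le s\}$$

is monotone. By Zorn's lemma, it is contained in a set $B$ that is maximal among the monotone sets all of whose elements $((y,s),(y^*,\nu))$ satisfy $\|y^*\|\le s$.

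We claim that $K\subset D(B)$. Fix $(x,t)\in K$ and let $X=\{x^*:\|x^*\|\le t\}\times\mathbb R$. For $b=((y,s),(y^*,\nu))\in B$, define a weak* continuous affine function on $X$ by

$$L_b(x^*,\tau)=\langle x-y,x^*-y^*\rangle+(t-s)(\tau-\nu).$$

Take $b_1,\dots,b_n\in B$ and weights $\lambda_i\ge0$ with sum $1$, and denote weighted means by bars. The monotonicity of $B$ gives

$$\sum_i\lambda_iL_{b_i}(x^*,\tau)\ge\langle x-\bar y,x^*-\bar y^*\rangle+(t-\bar s)(\tau-\bar\nu).$$

The supremum of the right side over $X$ is nonnegative. Indeed, it is infinite if $\bar s\ne t$, and if $\bar s=t$ we may take $x^*=\bar y^*$. By separation in $\mathbb R^n$, for each $\eta>0$ there is therefore a point of $X$ at which $L_{b_i}\ge-\eta$ for all $i$.

The two inequalities $L_b\ge-\eta$ for $b=((z_0,\rho-1),(z_0^*,0))$ and $b=((z_0,t+1),(z_0^*,0))$ imply

$$|\tau|\le\eta+2t\|x-z_0\|.\tag{17}$$

By weak* compactness and the finite intersection property, there is $(x^*,\tau)\in X$ with $L_b(x^*,\tau)\ge0$ for all $b\in B$. The maximality of $B$ gives $(x^*,\tau)\in B(x,t)$, which proves the claim.

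For $p,q\in K$, define

$$f(p,q)=\sup\{\langle q-p,p^*\rangle:p^*\in Bp\}.$$

By (17) with $\eta=0$, $B$ is bounded on bounded subsets of $K$. So $f$ is real-valued, and it satisfies (F1)–(F3).

Suppose that $p_n\to p$ in $K$ and $p_n^*\in Bp_n$. Then $\{p_n^*\}$ is bounded. If $p^*$ is one of its weak* cluster points, then $(p,p^*)$ satisfies the norm constraint and is monotonically related to $B$. Hence $p^*\in Bp$. It follows that $f(\cdot,q)$ is upper semicontinuous, so (H) and (F4) hold.

The monotone operator $A_f$ contains every element of $G$ whose first component lies in $K$. Thus, if $x^*\in Ax$, then $(x^*,0)\in A_f(x,t)$ for $t=\max\{\rho,\|x^*\|\}$. Conversely, let $(x^*,0)\in A_f(x,t)$. Comparing with those elements of $G$, we get $\langle x-z,x^*-z^*\rangle\ge0$ for all $(z,z^*)\in A$. Since $A$ is maximal monotone, $x^*\in Ax$. This proves (16). □

Taking $x^*=0$ and $x^*=(Jw-Jx)/r$ in (16), we obtain the following.

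**Corollary 6.2.** *Let $A$, $K$ and $f$ be as in Theorem 6.1. Then $A^{-1}0$ is the projection onto $E$ of the solution set of the equilibrium problem for $f$. Suppose further that $E$ is smooth, strictly convex and reflexive. Then, for all $w\in E$ and $r>0$, there is $(x,t)\in K$ such that*

$$f((x,t),(y,s))+\frac1r\langle y-x,Jx-Jw\rangle\ge0\quad\text{for all }(y,s)\in K,$$

*and every such pair satisfies $x=(J+rA)^{-1}Jw$.*
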